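# A Zero–Infinity Law for Monotonic Linear Interpolation in Networks with Bounded Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss often decreases along the straight line from a network's initialization to its trained weights. We ask whether this Monotonic Linear Interpolation (MLI) property survives when the cross-entropy is driven to zero. We study classifiers with a homogeneous head on bounded features, such as those produced by a final normalization or tanh layer. The layers underneath may have any depth and width. For a linear head, outside one borderline case, the highest barrier on the line tends either to zero or to infinity. It tends to zero exactly when the trained head makes no training error while the layers underneath are rewound to initialization. In particular, it diverges whenever the classes overlap in the initial features. These results cover gradient flow and minimizers with vanishing weight decay. They also cover SGD and Adam with any constant learning rate, for smooth networks whose loss decays faster than every inverse power of the weight norm. In fully homogeneous networks the barrier instead stays bounded. For two-layer tanh networks on a fixed number of orthogonal inputs, we prove convergence and find the limiting probability of each outcome.

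## 1 Introduction

Take a network with initial parameters $\theta_0$ and trained parameters $\theta_t$, and plot the training loss at $(1-\alpha)\theta_0+\alpha\theta_t$ for $\alpha\in[0,1]$. Goodfellow et al. (2015) found that this curve usually decreases. Lucas et al. (2021) named this the MLI property and proved it for lazy training. Their experiments also showed that batch normalization, Adam and large learning rates can break it.

The lazy argument needs the weights to stay near initialization. Under cross-entropy, successful training sends the weights to infinity. We therefore ask three questions about the limit $t\to\infty$. 1) Does MLI last? 2) Why does normalization matter? 3) What does lasting MLI imply about the solutions?

We split the network into a *head*, which produces the logits, and a *trunk*, which produces the features. When the features are bounded, training makes the head grow much faster than the trunk. Early on the line, a confident trained head therefore reads almost untrained features. If it misclassifies one training point there, the loss is very large. If a linear head classifies correctly all along the line, essentially the whole descent occurs before the trunk has moved, where the problem is convex.

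Our contributions, all for training that drives the cross-entropy to zero in the sense of Definition 2, are:

- **A zero–infinity law.** With bounded features and a linear head, the sign of one margin decides whether the barrier vanishes or diverges, unless that margin approaches zero (Theorem 2). It diverges whenever the initial features overlap (Corollary 3). Large learning rates are not needed.
- **The role of normalization.** Under gradient flow with a scale-invariant trunk, a negative margin makes the barrier a power of the distance travelled. Homogeneous networks have bounded barriers at every distance. With a linear head and overlapping initial features, gradient flow keeps the barrier bounded only if the features blow up (Theorem 4).
- **A solved model.** For a two-layer tanh network on $n$ orthogonal inputs, the limiting probability that the barrier vanishes rises from $2^{-n}$ to $1$ with the ratio of width to input dimension (Theorem 5). Convergence is proved here, not assumed.
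- **A link to mode connectivity.** Under the conditions of the zero–infinity law, two solutions with bounded barriers from a common starting point are joined by three segments of vanishing loss (Corollary 6).

## 2 Related Work

**Monotonic linear interpolation.** Lucas et al. (2021) give sufficient conditions for MLI under squared loss, covering lazy networks and certain two-layer linear models. Frankle (2020) observes long plateaus in modern networks. Wang et al. (2023) explain these through last-layer biases and small initialization, and prove partial monotonicity in a simplified model. Vlaar and Frankle (2022) and Kalra and Barkeshli (2023) measure how barriers depend on training choices. We know of no earlier criterion for the limiting barrier in nonlinear networks of arbitrary depth.

**Margin dynamics.** Lyu and Li (2020) prove that a smoothed normalized margin increases in homogeneous networks. Kunin et al. (2023) extend this to quasi-homogeneous networks. For exact gradient flow, the first inequality in (3) below is a form of their margin inequality. Their convergence theorem assumes that the normalized parameters converge, which in our split would mean that the trunk converges. We use the inequality to control a trunk that may diverge, and extend it to discrete algorithms. Cai et al. (2025) treat near-homogeneous networks, a class that excludes normalization. The idea that adaptive methods with a positive stabilizer eventually act like gradient descent appears in Wang et al. (2021). Our weight decay argument follows Rosset et al. (2003).

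**Rewinding and connectivity.** Zhang et al. (2019) and Chatterji et al. (2020) probe trained networks by moving individual layers back to initialization. Our criterion applies this operation to the whole trunk. Low-loss paths between solutions were found by Garipov et al. (2018) and Draxler et al. (2018), and Nguyen et al. (2021) relate them to separability of features. Lucas et al. (2021) left their connection with MLI as an open direction.

## 3 The MLI Property at Convergence

### 3.1 Barriers and networks

There are $n$ training points $(x_i,y_i)$ and $K\ge2$ classes. For $c\ne y_i$, the margin $q_{ic}(\theta)$ is the logit of $y_i$ minus the logit of $c$ on $x_i$. Write $q=\min_{i,c}q_{ic}$. The loss is

$$
\mathcal L=\frac1n\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-q_{ic}}\Big),\qquad\text{so}\qquad \frac1n\log(1+e^{-q})\le\mathcal L\le Ke^{-q}.\tag{1}
$$

For a starting point $\theta'$ and an endpoint $\theta$, put $\theta^\alpha=(1-\alpha)\theta'+\alpha\theta$. Following Lucas et al. (2021), we measure the *barrier*

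$$
\Delta(\theta',\theta)=\sup_{0\le\alpha_1\le\alpha_2\le1}\big[\mathcal L(\theta^{\alpha_2})-\mathcal L(\theta^{\alpha_1})\big].
$$

MLI means $\Delta=0$. The starting point need not be the initialization used for training.

**Definition 1 (Bounded-feature network).** The parameters split as $\theta=(u,w)$, and the logits on $x_i$ are $h(u,\phi_i(w))$. The head $h$ is locally Lipschitz and satisfies $h(su,\phi)=s^kh(u,\phi)$ for $s\ge0$, for some degree $k\ge1$. The features $\phi_i$ are bounded. They are locally Lipschitz on an open set containing the trunks of the starting point and of the training trajectory. The head is *linear* if $h$ is linear in $u$.

We assume that these maps are definable in an o-minimal structure containing the exponential. This only serves to justify the chain rule, and it holds for the usual layers. Examples include:

- a last hidden layer of tanh or sigmoid units, followed by an affine readout ($k=1$);
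- a final batch, layer or RMS normalization without trainable gain or shift, followed by an optional ReLU and an affine readout ($k=1$);
- the same with trainable gain and shift, counted in $u$, and a readout without a separate bias ($k=2$).

The trunk may contain convolutions, attention and skip connections. Batch statistics are taken over the full training set.

**Definition 2 (Convergent training).** A family $\theta_t=(u_t,w_t)$ is *convergent* if $\mathcal L(\theta_t)\to0$ and it arises in one of three ways.

- **(T1)** Gradient flow, $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential.
- **(T2)** SGD with or without momentum, or RMSProp or Adam with stabilizer $\epsilon>0$, at any constant learning rate. Each epoch splits the data into $J$ equal batches in any order. We require the logits to be $C^2$ with polynomially bounded first and second derivatives, and $\mathcal L(\theta_t)\|\theta_t\|^p\to0$ for every $p>0$.
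- **(T3)** $\theta_t$ is a global minimizer of $\mathcal L(\theta)+\|\theta\|^2/t$.

The decay condition in (T2) holds, for example, if $q(\theta_t)\ge\|\theta_t\|^c$ for some $c>0$ and all large $t$.

### 3.2 Weight-space perspective

In homogeneous networks, a conservation law keeps the layers balanced (Du et al., 2018). Bounded features produce the opposite behaviour.

**Theorem 1 (The head outruns the trunk).** *For a bounded-feature network under convergent training, there is $\gamma>0$ such that*

$$
\|u_t\|\to\infty,\qquad \frac{\|w_t\|}{\|u_t\|}\to0,\qquad \frac{q(\theta_t)}{\|u_t\|^k}\to\gamma .
$$

The proof is in Appendix A. Informally, if the trunk keeps pace with the head while the head doubles in norm, the normalized margin must grow by a constant factor. Bounded features cap that margin, so this can happen only finitely often.

### 3.3 Function-space perspective

We now hold the trained head fixed and move the trunk back to its starting value.

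**Definition 3 (Rewinding margin).** For $\theta'=(u',w')$ and $\theta=(u,w)$ with $u\ne0$, let

$$
\mu(\theta',\theta)=\inf_{\alpha\in[0,1]}q\Big(\frac{u}{\|u\|},\ (1-\alpha)w'+\alpha w\Big).
$$

For a fixed $\theta'$, write $\mu_t=\mu(\theta',\theta_t)$ and $\Delta_t=\Delta(\theta',\theta_t)$.

**Theorem 2 (Zero–infinity law).** *Consider a bounded-feature network under convergent training, and any fixed starting point. The following hold along any sequence of times tending to infinity.*

*(a) If $\limsup\mu_t<0$, then for some $c>0$ and all large $t$,*

$$
\Delta_t\ge c\left(\frac{\|u_t\|}{1+\|w_t\|}\right)^k\longrightarrow\infty .
$$

*(b) If $\liminf\mu_t>0$, then $\limsup\Delta_t<\infty$. If the head is linear, then $\Delta_t\to0$.*

See Appendix B for the proof. Since $\mu_t$ is bounded, the only case left open is a subsequence on which $\mu_t\to0$. Apart from this borderline case, a network with a linear head cannot settle at a barrier of finite positive height.

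## 4 Consequences of the Law

Corollaries 3 and 6 and Theorem 4 are proved in Appendix B. Theorem 5 is proved in Appendix C.

### 4.1 Does MLI last?

Say that the features *overlap* at $w'$ if, for every matrix $B$ whose rows are not all equal, the logits $B\phi_i(w')$ have a strictly negative margin for some $i$. This is the classical condition for logistic regression to have a finite solution (Albert and Anderson, 1984). If the features always lie in a fixed subspace, we use coordinates for that subspace.

**Corollary 3 (Overlap forces a barrier).** *Consider a bounded-feature network with logits of the form $B(u)\phi_i(w)$, under convergent training. If the features overlap at $w'$, then $\Delta_t\to\infty$.*

*For independent uniform binary labels, and starting features in general position in $\mathbb R^m$ with $n\ge3m$, overlap has probability at least $1-e^{-n/18}$.*

The hypothesis can be checked before training, and it then applies to every convergent run. By (T3), it also applies to all global minimizers with vanishing weight decay. In these networks, MLI can last only if the untrained features already separate the data, at least weakly.

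This agrees qualitatively with Vlaar and Frankle (2022). They report that pre-training, less data and overparameterization remove barriers, and each of these makes the initial features easier to separate.

### 4.2 Why does normalization matter?

Call the trunk *scale-invariant* if $\phi_i(sw)=\phi_i(w)$ for $s>0$. A ReLU network with exact batch normalization in every hidden layer is an example.

**Theorem 4 (Barriers and feature growth).**

*(a) For a bounded-feature network with a scale-invariant trunk, under (T1), $\limsup\mu_t<0$ implies*

$$
\Delta_t=\Theta\big(\|\theta_t-\theta_0\|^k\big)=\Theta\big(\log(1/\mathcal L(\theta_t))\big).
$$

*(b) Suppose instead that the margins are homogeneous of degree $L\ge1$ in all parameters and $\Lambda$-Lipschitz on the unit ball. Let $q(\theta)\ge\gamma\|\theta\|^L>0$ and $S=3\cdot2^{L-1}\Lambda\|\theta'\|/\gamma$. Then $\mathcal L(\theta^\alpha)$ decreases for $\alpha\ge S/\|\theta\|$, and*

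$$
\Delta(\theta',\theta)\le2\Lambda(2S)^L .
$$

*In particular, $\limsup\Delta_t<\infty$ under convergent training.*

*(c) Let the logits be $U\phi_i(w)$, with $u=U$, and drop the assumption that the features are bounded. Under (T1), suppose that the features overlap at $w'$ and $\Delta_t$ is bounded. Then for some $c>0$ and all large $t$,*

$$
\max_i\|\phi_i(w_t)\|\ge\big(\log(1/\mathcal L(\theta_t))\big)^c .
$$

Part (b) covers ReLU networks without biases. It quantifies an observation of Wang et al. (2023) about small initializations. Part (c) shows that growth of the features, which normalization removes, is necessary for a bounded barrier.

Lucas et al. (2021) proposed that long distances in weight space cause barriers. Parts (a) and (b) show that the effect of distance depends on the architecture. They also found that giving SGD the step lengths of Adam breaks MLI in a tanh network. Our results suggest a reason: with bounded, overlapping features, following the gradient flow curve far enough already suffices.

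### 4.3 Do both outcomes occur?

Fix $n$. Take orthogonal inputs in $\mathbb R^d$ with $\|x_i\|^2=d$ and arbitrary labels $y_i\in\{\pm1\}$. Train all parameters of

$$
f(x)=\frac1m\sum_{j=1}^m a_j\tanh\langle w_j,x\rangle
$$

by gradient flow on the logistic loss, from independent $a_j\sim\mathcal N(0,1)$ and $w_j\sim\mathcal N(0,I_d/d)$. Let $F$ be the standard normal distribution function.

**Theorem 5 (The probability that MLI lasts).** *There is $c_n>0$, depending only on $n$, with the following property. Let $m,d\to\infty$ with $m/d\to\lambda\in[0,\infty]$. Then the loss tends to zero with probability tending to one, and*

$$
\begin{aligned}
\Pr\Big[\lim_{t\to\infty}\Delta(\theta_0,\theta_t)=0\Big]&\to F(c_n\sqrt\lambda)^n,\\
\Pr\Big[\lim_{t\to\infty}\Delta(\theta_0,\theta_t)=\infty\Big]&\to1-F(c_n\sqrt\lambda)^n .
\end{aligned}
$$

*From an independent initialization, the barrier is unbounded with probability at least $1-2^{-n}-o(1)$, for every $\lambda$.*

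When $m\gg d$, the barrier vanishes although the neurons saturate and training is far from lazy. When $m\ll d$, it diverges with probability close to $1-2^{-n}$, although the initial features are separable. Overlap is thus sufficient for divergence but not necessary.

The experiments of Lucas et al. (2021) suggested that MLI from a network's own initialization extends to unrelated ones. The case $\lambda=\infty$ shows that this can fail in the limit of long training.

### 4.4 What does MLI imply about the solutions?

**Corollary 6 (Mode connectivity).** *Consider a bounded-feature network with a linear head, and two convergent families $\theta_t$ and $\theta_t^\dagger$. Suppose that both have bounded barriers from one starting point, and that neither rewinding margin has zero as a limit point. Then $\theta_t$ and $\theta_t^\dagger$ are joined by three line segments on which the maximum loss tends to zero.*

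## 5 Conclusion

For classifiers with bounded features and a linear head, the long-run fate of MLI is decided, outside a borderline case, by whether the trained head tolerates rewinding of the trunk. It cannot do so when the initial features overlap. Homogeneous networks avoid a diverging barrier because their features grow with their head.

These results are asymptotic. The divergence can be slow, and we have not measured when it becomes visible in practice. We do not cover squared loss, discrete steps in nonsmooth networks, or heads with both a trainable gain and a separate output bias. The case $\mu_t\to0$ remains open.

## A Growth of the Head and Trunk

Throughout the appendices, $r=\|u\|$ and $\hat u=u/r$. Constants $c,C>0$ do not depend on time and may change between lines. We prove three lemmas and then Theorem 1.

### A.1 A differential inequality

We use the soft margin of Lyu and Li (2020),

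$$
\Phi=-\log(e^{n\mathcal L}-1),\qquad \partial\Phi=-\chi\,\partial\mathcal L,\qquad \chi=\frac{n}{1-e^{-n\mathcal L}} .
$$

By (1), both $\Phi$ and $q$ equal $\log(1/\mathcal L)+O(1)$ as $\mathcal L\to0$. The next two lemmas do not need bounded features.

**Lemma A.1.** *We have $\Phi\le q$. Every $g=(g_u,g_w)\in\partial\Phi(\theta)$ satisfies $\langle u,g_u\rangle\ge k\Phi$.*

*Proof.* Expanding the product gives

$$
e^{-\Phi}=\prod_i\Big(1+\sum_{c\ne y_i}e^{-q_{ic}}\Big)-1=\sum_Ie^{-q_I}.
$$

Here $I$ ranges over nonempty sets of pairs $(i,c)$ with distinct $i$, and $q_I=\sum_{(i,c)\in I}q_{ic}$. Hence $\Phi\le q_I$ for every $I$, and in particular $\Phi\le q$. Each $q_I$ is $k$-homogeneous in $u$, so

$$
\frac{d}{ds}\Phi(su,w)\Big|_{s=1}=k\sum_Ie^{\Phi-q_I}q_I\ge k\Phi .
$$

This proves the claim where $\Phi$ is differentiable. It passes to limits and convex combinations of gradients. ∎

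Call a locally absolutely continuous curve $\theta(\tau)$ *admissible* if $\Phi>2$ along it and, for almost every $\tau$, some $g\in\partial\Phi(\theta)$ satisfies

$$
\dot\Phi=\langle g,\dot\theta\rangle,\qquad\|\dot\theta-g\|\le1/r.\tag{2}
$$

**Lemma A.2.** *On an admissible curve, $r$ is increasing. With $G=\log\big((\Phi-2)/r^k\big)$ and $\omega=w/r$, almost everywhere*

$$
\frac{\dot G}{k}\ \ge\ \frac{\|\dot w\|^2}{r\dot r}\ \ge\ \frac{\dot r}{r}\|\omega\|^2+\frac{d}{d\tau}\|\omega\|^2.\tag{3}
$$

*Proof.* Lemma A.1 and (2) give $r\dot r\ge k\Phi-1\ge k(\Phi-1)$. Thus $\|\dot\theta\|\ge\dot r\ge(\Phi-1)/r$, and so $\|\dot\theta-g\|\le\|\dot\theta\|/(\Phi-1)$. It follows that $\dot\Phi\ge\|\dot\theta\|^2(\Phi-2)/(\Phi-1)$. Therefore

$$
\frac{d}{d\tau}\log(\Phi-2)\ge\frac{\|\dot\theta\|^2}{\Phi-1}\ge k\,\frac{\dot r^2+\|\dot w\|^2}{r\dot r}.
$$

Subtracting $k\dot r/r$ gives the first inequality. For the second, expand $\|\dot w\|^2=\|\dot r\omega+r\dot\omega\|^2$ and discard $r^2\|\dot\omega\|^2$. ∎

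### A.2 Discrete algorithms

Write $\mathcal L_t=\mathcal L(\theta_t)$ and $N_t=2+\|\theta_t\|$. Let $\tilde O(x)$ denote a quantity of norm at most $xN_t^C$ for all large $t$. Under (T2), every $\tilde O(\mathcal L_t)$ quantity is $o(N_t^{-p})$ for all $p$.

**Lemma A.3.** *Under (T2), there is an admissible polygonal curve with one segment for each sufficiently late epoch. If that epoch starts at step $t$, its iterates and its segment lie within $\tilde O(\mathcal L_t)$ of $\theta_t$.*

*Proof.* With $g_t$ the batch gradient, each method has the form

$$
m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t-\eta P_tm_{t+1},
$$

where $0\le\beta<1$. For SGD, $P_t=I$. For the adaptive methods we absorb $1/\epsilon$ into $\eta$. Then $P_t$ is bounded and $\|P_t-I\|\le C(\beta^t+\|v_{t+1}\|_\infty^{1/2})$, where $v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2$ coordinatewise and $\beta_2<1$.

The softmax mass of the wrong classes on one example is at most its loss $\ell_i$. Hence $\|\nabla\ell_i\|$ and $\|\nabla^2\ell_i\|$ are at most $\ell_i(2+\|\theta\|)^C$. In particular, $g_t=\tilde O(\mathcal L_t)$ and $\|\nabla\log\mathcal L\|\le(2+\|\theta\|)^C$.

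We use the following elementary fact. If nonnegative sequences satisfy $x_{t+1}\le\beta x_t+y_t$ with $\beta<1$, and $c_t>0$ satisfies $c_{t+1}/c_t\to1$, then

$$
\limsup\frac{x_t}{c_t}\le\frac1{1-\beta}\limsup\frac{y_t}{c_t}.
$$

Taking $c_t=1$ shows that the steps tend to zero, so $N_{t+1}/N_t\to1$. Taking $c_t=N_t^{-p}$ shows that they are $o(N_t^{-p})$ for every $p$, so $\mathcal L_{t+1}/\mathcal L_t\to1$. Taking $c_t=\mathcal L_tN_t^C$, and then its square, shows that $m_t$, $\beta^t$ and $\|v_t\|_\infty^{1/2}$ are $\tilde O(\mathcal L_t)$. Thus $P_t-I=\tilde O(\mathcal L_t)$.

Set $\tilde\theta_t=\theta_t-\frac{\eta\beta}{1-\beta}m_t$. Then

$$
\tilde\theta_{t+1}-\tilde\theta_t=-\eta g_t+\tilde O(\mathcal L_t^2).
$$

During an epoch starting at $t$, both sequences stay in a ball of radius $\tilde O(\mathcal L_t)$ about $\theta_t$. On this ball the loss is $(1+o(1))\mathcal L_t$, and every batch Hessian is $\tilde O(\mathcal L_t)$. Summing over the epoch gives, for every $\vartheta$ in the ball,

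$$
\tilde\theta_{t+J}-\tilde\theta_t=-\eta J\,\nabla\mathcal L(\vartheta)+\tilde O(\mathcal L_t^2).
$$

Traverse the segment from $\tilde\theta_t$ to $\tilde\theta_{t+J}$ with velocity $\chi(\vartheta)(\tilde\theta_{t+J}-\tilde\theta_t)/(\eta J)$ at the point $\vartheta$. Since $\chi=O(1/\mathcal L_t)$, this velocity is $\nabla\Phi(\vartheta)+\tilde O(\mathcal L_t)$. Hence (2) and $\Phi>2$ hold for large $t$. ∎

### A.3 Proof of Theorem 1

**Cases (T1) and (T2).** A locally Lipschitz definable function obeys the chain rule almost everywhere along absolutely continuous curves, with any Clarke subgradient (Davis et al., 2020, Theorem 5.8). The time change $d\tau=dt/\chi$ therefore makes the tail of a convergent gradient flow admissible. For (T2), it suffices to prove the limits on the curve of Lemma A.3, since the iterates differ from it by $o(1)$ in both position and $\Phi$.

Bounded features give $\Phi\le q\le Cr^k$. As $\Phi\to\infty$, we get $r\to\infty$. Also, $G$ is bounded above and nondecreasing by (3), so it has a finite limit $G_\infty$. Thus $q/r^k\to e^{G_\infty}$.

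Multiplying (3) by $r$ gives $\frac{d}{d\tau}(r\|\omega\|^2)\le r\dot G/k$. Since $r$ and $G$ are nondecreasing, for $\sigma<\tau$,

$$
\|\omega(\tau)\|^2\le\frac{r(\sigma)}{r(\tau)}\|\omega(\sigma)\|^2+\frac{G_\infty-G(\sigma)}{k}.
$$

Send $\tau$ and then $\sigma$ to the end of the curve. This gives $\omega\to0$.

**Case (T3).** Again $q(\theta_t)\to\infty$, so $r\to\infty$. Let $\gamma=\sup\{q(u,w):\|u\|=1\}\in(0,\infty)$. Fix $(\bar u,\bar w)$ with $\|\bar u\|=1$ and margin $\bar\gamma>0$. Choose $s$ so that $\bar\gamma s^k=q(\theta_t)+\log(2nK)$. By (1), $\mathcal L(s\bar u,\bar w)\le\mathcal L(\theta_t)$ for large $t$. Optimality then gives $r^2+\|w_t\|^2\le s^2+\|\bar w\|^2$, so

$$
1+\frac{\|w_t\|^2}{r^2}\le\left(\frac{q(\theta_t)}{\bar\gamma r^k}\right)^{2/k}+o(1)\le\left(\frac{\gamma}{\bar\gamma}\right)^{2/k}+o(1).
$$

Taking $\bar\gamma$ arbitrarily close to $\gamma$ proves the remaining two limits. ∎

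## B Analysis of the Interpolation

### B.1 Proof of Theorem 2

Put $D=1+\|w_t-w'\|$. Theorem 1 gives $r/D\to\infty$. The interpolated head is $\alpha r\big(\hat u+\frac{1-\alpha}{\alpha r}u'\big)$. By homogeneity, and since $h$ is Lipschitz on bounded sets,

$$
\left|\frac{q(\theta^\alpha)}{(\alpha r)^k}-q(\hat u,w^\alpha)\right|\le\frac{C}{\alpha r}\qquad\text{whenever }\alpha r\ge1.\tag{4}
$$

**(a)** Choose $\kappa>0$ with $\mu_t<-3\kappa$ for large $t$. Choose $\rho\in(0,1]$ such that, for every unit head, $q$ varies by at most $\kappa$ over trunks within distance $\rho$ of $w'$.

Some $\alpha$ satisfies $q(\hat u,w^\alpha)<-3\kappa$. If $\alpha<\rho/D$, replace it by $\rho/D$. Both trunks are then within $\rho$ of $w'$. In either case we obtain $\alpha\ge\rho/D$ with $q(\hat u,w^\alpha)\le-2\kappa$.

Now $\alpha r\ge\rho r/D\to\infty$, so (4) gives $q(\theta^\alpha)\le-\kappa(\alpha r)^k$ for large $t$. By (1),

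$$
\Delta_t\ge\frac{\kappa}{n}\left(\frac{\rho r}{D}\right)^k-\mathcal L(\theta').\tag{5}
$$

Since $D\le(1+\|w'\|)(1+\|w_t\|)$, this proves (a).

**(b)** Choose $\kappa>0$ with $\mu_t\ge2\kappa$ for large $t$, and fix $S\ge\max(1,C/\kappa)$. For $\alpha\ge S/r$, (1) and (4) give

$$
\mathcal L(\theta^\alpha)\le Ke^{-\kappa S^k}.
$$

For $\alpha\le S/r$, the head has norm at most $S+\|u'\|$, so the loss is bounded. Hence $\limsup\Delta_t<\infty$.

Suppose now that the head is linear. For $\alpha=s/r$ with $0\le s\le S$,

$$
\theta^\alpha-(u'+s\hat u,\,w')=\frac sr\,(-u',\,w_t-w'),
$$

which tends to zero uniformly by Theorem 1. Thus $\mathcal L(\theta^\alpha)=\mathcal L(u'+s\hat u,w')+o(1)$ uniformly on this interval. Every margin at $(u'+s\hat u,w')$ is affine in $s$, with slope at least $\mu_t>0$. So $\mathcal L(u'+s\hat u,w')$ decreases in $s$.

Combining the two intervals gives $\limsup\Delta_t\le Ke^{-\kappa S}$. Let $S\to\infty$. ∎

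### B.2 Proof of Corollary 3

Let $\bar u$ be a limit point of $\hat u_t$. If all rows of $B(\bar u)$ were equal, then $q(\bar u,w)=0$ for all $w$. Bounded features would give $q(\hat u_t,w_t)\to0$ along a subsequence, contradicting Theorem 1. Overlap therefore gives $q(\bar u,w')<0$. By compactness of the unit sphere, $\limsup\mu_t\le\limsup q(\hat u_t,w')<0$, and Theorem 2(a) applies.

For the second claim, suppose that overlap fails. Then some nonzero linear classifier has all margins nonnegative. By general position, the features with zero margin are linearly independent, so a small perturbation makes all margins positive. Cover (1965) shows that exactly $2\sum_{j<m}\binom{n-1}{j}$ labelings admit such a classifier. By Hoeffding's inequality, their probability is at most

$$
\exp\left(-\frac{(n-2m+1)^2}{2(n-1)}\right)\le e^{-n/18}.\qquad∎
$$

### B.3 Proof of Theorem 4

**(a)** Scale invariance gives $\langle w,g_w\rangle=0$ for every subgradient, so $\|w_t\|$ is constant. Theorem 2(a) gives $\Delta_t\ge cr^k$. Bounded features give $\Delta_t\le Cr^k$. Finally, $\|\theta_t-\theta_0\|\sim r$ and $\log(1/\mathcal L)\sim\gamma r^k$ by Theorem 1.

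**(b)** Let $R=\|\theta\|$ and $\sigma=(1-\alpha)/(\alpha R)$. For a fixed pair $(i,c)$,

$$
q_{ic}(\theta^\alpha)=(\alpha R)^L\xi(\sigma),\qquad\xi(\sigma)=q_{ic}(\theta/R+\sigma\theta').
$$

We have $\xi(0)\ge\gamma$. Where $\sigma\|\theta'\|\le1$, the function $\xi$ is Lipschitz with constant $2^{L-1}\Lambda\|\theta'\|=\gamma S/3$. Since $\gamma\le\Lambda$, we have $S\ge\|\theta'\|$, so this range includes all $\alpha\ge S/R$. For almost every such $\alpha$,

$$
\frac{d}{d\alpha}q_{ic}(\theta^\alpha)=R^L\alpha^{L-1}\Big(L\xi-\frac{\xi'}{\alpha R}\Big)\ge R^L\alpha^{L-1}\Big(\frac{2L\gamma}{3}-\frac\gamma3\Big)>0.
$$

The loss therefore decreases there. For $\alpha\le S/R$ we have $\|\theta^\alpha\|\le2S$, so the loss is within $\Lambda(2S)^L$ of $\log K$. This proves the bound. Under convergent training, $\gamma$ can eventually be taken constant, by Theorem 1 with an empty trunk.

**(c)** Let $\Gamma=\max_i\|\phi_i(w_t)\|$, so that $\Phi\le q\le2r\Gamma$. If $r$ is bounded, the claim follows at once. Otherwise $r\to\infty$ by Lemma A.2.

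Adding one vector to every row of $U$ leaves the loss unchanged, so the flow conserves the sum of the rows. Every limit point of $\hat u_t$ thus has unit norm and rows summing to zero. Its rows are not all equal, and overlap gives $\limsup q(\hat u_t,w')<0$.

The derivation of (5) with $\alpha=\rho/D$ uses only trunks near $w'$, where the features are bounded. It applies whenever $r/D$ is large enough. Since $\Delta_t$ is bounded, $r/D$ must be bounded. Hence $\|\omega\|^2\ge c_1>0$ for large $t$.

Integrating (3) gives $G\ge c_1\log r-C$. Since $e^G\le2\Gamma$,

$$
\Phi-2=re^G\le Ce^{(1+1/c_1)G}\le C\,\Gamma^{1+1/c_1}.\qquad∎
$$

### B.4 Proof of Corollary 6

By Theorem 2(a), neither rewinding margin has a negative limit point. Both therefore eventually exceed some $\kappa>0$. Consider the path

$$
(u_t,w_t)\to(u_t,w')\to(u_t^\dagger,w')\to(u_t^\dagger,w_t^\dagger).
$$

On the outer segments, all margins are at least $\kappa\min(\|u_t\|,\|u_t^\dagger\|)$ by Definition 3. Linearity of the head gives the same bound on the middle segment. This bound tends to infinity, and (1) completes the proof. ∎

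## C The Two-Layer Tanh Network

We prove Theorem 5. "With high probability" refers to the limit $m,d\to\infty$.

Put $z_{ji}=y_i\langle w_j,x_i\rangle$ and $b_j=\sqrt d\,a_j$. Initially the $z_{ji}$ are independent standard normals. The margins are $q_i=\frac1m\sum_ja_j\tanh z_{ji}$. Let $p_i=1/(1+e^{q_i})$. In the time $\tau=\sqrt d\,t/(nm)$, gradient flow reads

$$
\dot b_j=\sum_ip_i\tanh z_{ji},\qquad\dot z_{ji}=p_i\,b_j\operatorname{sech}^2z_{ji}.\tag{6}
$$

With $\psi(z)=\int_0^z\cosh^2$, the second equation is $\frac{d}{d\tau}\psi(z_{ji})=p_ib_j$. Direct differentiation shows that $b_j^2-\sum_i\sinh^2z_{ji}$ is conserved.

Let $S(\tau)=\sum_i\int_0^\tau p_i$, so that $|b_j|\le|b_j(0)|+S$. We have $S\to\infty$. Otherwise the margins would stay bounded and the $p_i$ would be bounded below, a contradiction.

**Step 1: most neurons saturate quickly.** Fix $T\ge1$. On $[0,T]$, each $a_j$ moves by at most $nT/\sqrt d$. Since $\frac1m\sum_j|a_j(0)|\to\sqrt{2/\pi}<1$ in probability, with high probability $|q_i|\le1$ and $p_i\ge1/4$ on this interval.

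Fix $\delta>0$. For large $d$, a neuron with $|a_j(0)|\ge\delta$ and $\max_i|z_{ji}(0)|\le1/\delta$ then satisfies

$$
\operatorname{sign}(a_j)\,\psi(z_{ji}(\tau))\ge\tau\delta\sqrt d/8-\psi(1/\delta).
$$

For these neurons, $\tanh z_{ji}\to\operatorname{sign}(a_j)$ uniformly on $[\delta,T]$. By the law of large numbers, the other neurons account for a share of $m$ and of $\sum_j|a_j|$ that vanishes as $\delta\to0$. With $p_*=1/(1+e^{\sqrt{2/\pi}})$, we obtain

$$
\int_0^T|p_i-p_*|\,d\tau\to0\quad\text{in probability}.\tag{7}
$$

Moreover, with high probability, at $\tau=1$ at least $0.9m$ neurons have $\operatorname{sign}(b_j)\tanh z_{ji}\ge0.9$ for all $i$. By (6), this persists, and these neurons satisfy $|b_j|\ge0.9S-O(1)$ as $\tau\to\infty$. Hence

$$
\sqrt d\,q_i\ge(0.9^3-0.1)S-O(1)\to\infty .
$$

So the loss tends to zero, $\|b\|=\Theta(S)$, and Theorem 2 applies.

**Step 2: one neuron with constant weights.** Consider (6) for a single neuron $(b,z)$, with every $p_i$ replaced by $p_*$. Then $\ddot b=p_*^2\,b\sum_i\operatorname{sech}^4z_i$, so $b\dot b$ is nondecreasing.

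If $b\dot b$ is ever positive, there is a sign $s$ such that $sb\to\infty$ and $sz_i\to\infty$ for all $i$. Otherwise $|b|$ is nonincreasing. Its limit must then be zero, since a nonzero limit would drive every $z_i$ to $\operatorname{sign}(b)\cdot\infty$ and make $b\dot b$ positive.

The off-diagonal entries of the Jacobian are nonnegative, so the flow preserves coordinatewise order (Smith, 1995, Chapter 3). For two solutions with the same $z(0)$, the gap between their $b$ coordinates is therefore nondecreasing. At most one of them has $b\to0$. Thus the sign $s=s(b,z)$ is defined for almost every initial point.

Let $\nu$ be Lebesgue measure in $b$ times standard Gaussian measure in $z$, and let

$$
A=\Big\{(b,z):b^2\le\sum_i\sinh^2z_i\Big\}.
$$

Then $\nu(A)<\infty$. Outside $A$, the conservation law gives $s=\operatorname{sign}b$. With $Z=\sum_i\tanh z_i$, define

$$
\kappa_n=\frac{1}{n\sqrt{2\pi}}\int_A(s-\operatorname{sign}b)\,Z\,d\nu .
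$$

We claim that $\kappa_n>0$. If $bZ>0$, then $b\dot b>0$ initially, so the integrand is zero. If $bZ<0$, the integrand is $sZ+|Z|\ge0$. From a point with $b=0$ and $Z\ne0$, the product $b\dot b$ becomes positive with $\operatorname{sign}b=\operatorname{sign}Z$. By continuous dependence, $s=\operatorname{sign}Z$ on a neighbourhood of that point. The integrand is therefore positive on a set of positive measure.

**Step 3: the rewinding margin.** Set $s_j=s(b_j(0),z_j(0))$ and

$$
M_i=\sum_js_j\tanh z_{ji}(0).
$$

Fix $\varepsilon>0$. By Step 2, there are $T\ge1$ and a bounded set $A'\subset A$, with $\nu(A\setminus A')<\varepsilon$, from which the constant-weight flow satisfies

$$
sb(T)\ge1,\qquad sz_i(T)\ge|z_i(0)|+1\quad\text{for all }i.
$$

Solutions of (6) from $A'$ stay in a fixed bounded set up to time $T$, because $0\le p_i\le1$. By (7) and Grönwall's inequality, with high probability every neuron starting in $A'$ has $s_jb_j(T)>0$ and $s_jz_{ji}(T)>|z_{ji}(0)|$ for all $i$. By (6), these quantities increase afterwards.

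A neuron starting outside $A$ keeps $b_j$ away from zero by the conservation law. Its $s_jz_{ji}$ therefore increase from time zero.

Let $V$ be the number of neurons starting in $A\setminus A'$. Every other neuron eventually has $s_jb_j$ bounded below by a positive constant and $s_jz_{ji}\ge s_jz_{ji}(0)$ for all $i$. For such a neuron, $\tanh z_{ji}\to s_j$ whenever $\int_0^\infty p_i=\infty$. The remaining indices $i$ contribute $O(1)$ to both $b_j$ and $S$. Hence $b_j/S\to s_j$. Along the line from initialization, $s_j\tanh z_{ji}^\alpha$ is smallest at $\alpha=0$.

Each of the $V$ exceptional neurons has $|b_j|/S\le1+o(1)$. As $\tau\to\infty$, it follows that

$$
\left|\inf_{\alpha\in[0,1]}\frac1S\sum_jb_j\tanh z_{ji}^\alpha-M_i\right|\le2V+o(1).
$$

Since $\|b\|=\Theta(S)$, Theorem 2 gives, on an event of high probability,

$$
\min_iM_i>2V\ \Longrightarrow\ \Delta_t\to0,\qquad\min_iM_i<-2V\ \Longrightarrow\ \Delta_t\to\infty.\tag{8}
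$$

**Step 4: the limiting probabilities.** Each $(b_j(0),z_j(0))$ has density $(2\pi d)^{-1/2}e^{-b^2/(2d)}$ with respect to $\nu$. Hence $\mathbb EV\le\varepsilon m/\sqrt d$, and $V\le\sqrt\varepsilon\,m/\sqrt d$ with probability at least $1-\sqrt\varepsilon$.

Initially $\mathbb E[\operatorname{sign}(b_j)\tanh z_{ji}]=0$. Symmetry in $i$ and dominated convergence therefore give

$$
\mathbb EM_i=(\kappa_n+o(1))\,m/\sqrt d .
$$

The vector $M$ is a sum of $m$ independent bounded vectors. Their common covariance tends to $v^2I_n$, where $v^2=\mathbb E\tanh^2z$ for standard normal $z$. By the central limit theorem, $(M-\mathbb EM)/(v\sqrt m)$ converges in distribution to $\mathcal N(0,I_n)$. Put $c_n=\kappa_n/v$.

If $\lambda<\infty$, the coordinates of $M/(v\sqrt m)$ converge to independent $\mathcal N(c_n\sqrt\lambda,1)$ variables, while $V/\sqrt m\le\sqrt{\varepsilon\lambda}+o(1)$ with probability at least $1-\sqrt\varepsilon$. Apply (8) and let $\varepsilon\to0$. The two probabilities in the theorem have lower limits at least $F(c_n\sqrt\lambda)^n$ and $1-F(c_n\sqrt\lambda)^n$. The events are disjoint, so these are their limits.

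If $\lambda=\infty$, then $M_i\sqrt d/m\to\kappa_n>0$ in probability. The first condition in (8) then holds with probability tending to one as $m,d\to\infty$ and then $\varepsilon\to0$.

**Step 5: an independent initialization.** Condition on a run whose loss tends to zero, and fix a limit point $\bar a$ of $a/\|a\|$. At an independent initialization with preactivations $z'_{ji}$, the $n$ sums $\sum_j\bar a_j\tanh z'_{ji}$ are independent, symmetric and almost surely nonzero. With probability $1-2^{-n}$, one of them is negative. Theorem 2(a) then applies along the subsequence defining $\bar a$. ∎
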